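\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Hel}{\mathsf{H}^2}
\newcommand{\err}{\mathrm{err}}
\newcommand{\disp}{\mathrm{disp}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Krf}{K_{\rm rf}}
\newcommand{\Kp}[1]{K^{(#1)}_{\rm plug}}

\title{The Price of the Plug-in Solver in Reward-Free Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reward-free learner must produce a near-optimal policy for every reward. A plug-in learner must do more: it must hand over one transition model on which any approximate planner succeeds. The two tasks are known to have the same worst-case cost in a few model classes. We compare them for all classes at once. For any finite class $\cP$ of MDPs with horizon $H$, every reward-free algorithm with accuracy $\epsilon$ can be turned into a plug-in algorithm with accuracy $\tilde O(H^{3/2}\epsilon)$, using $\mathrm{poly}(H/\epsilon)\log|\cP|$ extra episodes. No structural assumption is needed, and nothing depends on the number of states or actions. The exponent $3/2$ is \emph{optimal}: below it, the number of extra episodes can be linear in $|\cP|$. For linear mixture MDPs the loss in $H$ disappears. For \emph{every} feature map and parameter set, the plug-in approach matches the best reward-free algorithm up to universal constants in accuracy and $\tilde O(d^2H^3/\epsilon)$ extra episodes. A similar statement holds for low-rank MDPs.
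\end{abstract}

\section{Introduction}

Reward-free exploration \citep{jin2020} asks an agent to study an environment before it is told its task. The agent can store what it learns in two ways. It can keep all of its data, together with a planner designed for that data. Such a planner may use bonuses, hedge between hypotheses, or return a policy that keeps learning while it acts. Alternatively, the agent can commit to a single transition model and let users plan in it with any solver they like.

The second option is the \emph{plug-in} approach. Its output is far easier to reuse, but it discards all information about uncertainty. \citet{chen2022} asked what this costs under function approximation. For linear mixture MDPs of dimension $d$ they gave a plug-in algorithm that uses $\tilde O(d^2H^3/\epsilon^2)$ episodes when $d\ge H$ and $\epsilon\le H/\sqrt d$. They also proved a matching lower bound for unrestricted learners. This comparison concerns the hardest feature map of one model family, and it requires knowing the minimax rate.

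In this paper, we ask whether the ability to solve every task implies the ability to learn a reusable model, whatever the model class. The answer is not obvious. A reward-free learner never has to predict anything. Its policies need to be good only from the initial state, and it may use the reward itself as a hint about where to look.

We determine the price of the plug-in requirement up to a logarithmic factor. For every finite class $\cP$, reward-free accuracy $\epsilon$ yields plug-in accuracy $\tilde O(H^{3/2}\epsilon)$ after $\mathrm{poly}(H/\epsilon)\log|\cP|$ further episodes (Theorem~\ref{thm:general}). The resulting model evaluates every Markov policy under every reward. Thus the two tasks are learnable with $\mathrm{poly}(H,1/\epsilon,\log|\cP|)$ episodes for exactly the same families of classes. The factor $H^{3/2}$ is necessary, even for classes where reward-free learning needs no samples at all (Theorem~\ref{thm:lower}). Finally, the factor becomes a universal constant once a coarse model is available. This gives the optimality of the plug-in approach for each individual class of linear mixture or low-rank MDPs, up to an additive term of order $1/\epsilon$, without knowing the optimal rate of the class (Theorem~\ref{thm:structured}). All of our results concern sample complexity, and we make no claim of computational efficiency.

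\section{Related Work}

\paragraph{Reward-Free Exploration}
The tabular problem is well understood \citep{jin2020,menard2021,ridel2026}. For linear MDPs, the algorithms of \citet{wang2020} and \citet{wagenmaker2022} plan with bonuses computed from the data. For linear mixture MDPs \citep{ayoub2020}, \citet{zhang2023} refined the method of \citet{chen2022} and obtained the worst-case rate in the time-homogeneous setting. For general classes, \citet{chenmeibai2022} define separate complexity measures for reward-free learning and for model estimation, and bound the former by the latter. We prove a converse for models that preserve values.

\paragraph{Plug-in Solvers}
With a generative model, plug-in planning is minimax optimal in tabular MDPs \citep{agarwal2020} and in linear MDPs with anchor states \citep{cui2020}. These results, like that of \citet{chen2022}, compare two separately computed rates. Our results are reductions that treat the competing learner as a black box.

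\paragraph{Extracting Models from Agents}
The closest result in spirit is that of \citet{richens2025}. They recover individual transition probabilities of a communicating MDP from an agent that is competent, from every initial state, on composite temporal-logic goals. \citet{letcher2026} recover models from $Q$-values. We have access only to policies, for Markov rewards, with a guarantee at one initial state. We also need errors that do not grow with the state space.

Our proofs use several known ideas: potential-based shaping \citep{ng1999}, the entropy argument of \citet{russo2016} combined with minimax duality as in \citet{foster2021}, and truncated value functions as in \citet{chen2022}. The warm-up in Section~\ref{sec:structured} is a version of reward-free optimistic maximum likelihood \citep{liu2023}. Its likelihood analysis is standard \citep{flambe2020,wang2024}.

\section{Preliminaries}

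\subsection{Episodic MDPs}
Fix finite sets $\cS,\cA$ of arbitrary size, a horizon $H$ and an initial state $s_1$. A \emph{model} is a sequence $P=(P_h)_{h\in[H]}$ of transition kernels. A \emph{reward} is a sequence $R=(R_h)_{h\in[H]}$ of maps $\cS\times\cA\to[0,1]$. We write $P_hV(s,a)=\sum_{s'}P_h(s'|s,a)V(s')$.

Policies may be randomized and history-dependent unless they are called Markov. Every policy is a mixture of deterministic policies, with weights that do not depend on the model. The same holds within the set of Markov policies. We write $\PP^\pi_P$ and $\E^\pi_P$ for the law of $(s_1,a_1,\dots,s_{H+1})$ and its expectation. Let $V^\pi_P(R)$ be the expected total reward and $V^*_P(R)$ its maximum. A subscript $h$ denotes values from step $h$ on, which vanish for $h>H$. With the action gaps $g^P_h(s,a)=V^*_{P,h}(s)-R_h(s,a)-P_hV^*_{P,h+1}(s,a)\ge0$, the sub-optimality of $\pi$ is
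\begin{equation}\label{eq:gap}
\Delta_P(\pi,R):=V^*_P(R)-V^\pi_P(R)=\E^\pi_P\sum_{h=1}^H g^P_h(s_h,a_h).
\end{equation}
Let $\TV$ denote total variation and let $\Hel(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$, so that $\TV^2\le\Hel$. We compare models by
\[
\err(P,Q)=\max_{\pi\text{ Markov},\,R}|V^\pi_P(R)-V^\pi_Q(R)|,
\qquad
D(P,Q)=\max_\pi\Hel(\PP^\pi_P,\PP^\pi_Q).
\]
We write $[x]_a^b$ for $x$ clipped to $[a,b]$, and $x_+=\max\{x,0\}$. Constants in $O(\cdot)$ are universal.

\subsection{Model Classes}
The true model lies in a known class $\cP$. We call $\cP$ a \emph{linear mixture class} if all of its members have the form $P_h(s'|s,a)=\theta_h^\top\phi(s,a,s')$ with $\|\theta_h\|_2\le B$. Here $\phi$ is a common feature map into $\mathbb R^d$ such that $\|\sum_{s'}\phi(s,a,s')V(s')\|_2\le1$ for all $V:\cS\to[0,1]$. The set of allowed parameters is otherwise arbitrary. We call $\cP$ a \emph{rank-$d$ class} if every kernel $P_h$ of every member has rank at most $d$, as a matrix with rows $(s,a)$ and columns $s'$.

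\subsection{Reward-Free and Plug-in Learning}
An algorithm explores for a fixed number of episodes without seeing rewards, and then produces an output.

\begin{definition}
An \emph{answer map} assigns a policy $\hat\pi_R$ to each reward $R$. It \emph{$\epsilon$-serves} $P$ if $\Delta_P(\hat\pi_R,R)\le\epsilon$ for all $R$. Let $\Krf(\cP,\epsilon,\delta)$ be the least number of episodes with which some algorithm outputs such a map with probability at least $1-\delta$, for every true model $P\in\cP$.
\end{definition}

If $R$ takes values in an interval of length $L$, we let $\hat\pi_R$ be the answer to its affine rescaling into $[0,1]$. This policy is $L\epsilon$-optimal for $R$.

\begin{definition}
For $\kappa\ge1$, a model $\hat P$ is a \emph{$(\kappa,\epsilon)$-plug-in model} for $P$ if
\[
\Delta_P(\pi,R)\le\kappa\,\Delta_{\hat P}(\pi,R)+\epsilon\quad\text{for all Markov $\pi$ and all $R$.}
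\]
We define $\Kp{\kappa}(\cP,\epsilon,\delta)$ like $\Krf$, with such a model as the output. It need not belong to $\cP$.
\end{definition}

Any $\epsilon_{\rm opt}$-optimal solver on $\hat P$ then returns a $(\kappa\epsilon_{\rm opt}+\epsilon)$-optimal policy for $P$. The formal definition of \citet{chen2022} has $\kappa=1$, and their theorems are stated for a constant $\kappa$. Exact planning shows that $\Krf\le\Kp{2}\le\Kp{1}$. If $\err(P,\hat P)\le\epsilon/2$, then $\hat P$ is a $(1,\epsilon)$-plug-in model.

\section{Plug-in Learning for Arbitrary Model Classes}\label{sec:general}

\subsection{Algorithm}
An answer map alone does not determine a model. If actions have no effect on transitions, the greedy map serves every model. So we first discard the models that the map does not serve, and then continue to explore.

For a distribution $\nu$ over models, let $M_\nu=\E_{P\sim\nu}P$ be its mean kernel, and define its \emph{dispersion} by
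\[
\disp(\nu)=\max_\pi\ \E_{P,P'\sim\nu}\,\TV(\PP^\pi_P,\PP^\pi_{P'}),
\]
where $P$ and $P'$ are independent. Algorithm~\ref{alg:general} maintains a posterior and plays the policy that attains its dispersion. When the dispersion is large, the entropy of the posterior drops. When it is small, no policy is informative. Ordinarily this is where exploration fails, because each model may hide its own anomaly in a place that no fixed policy is likely to find. Our main lemma shows that an answer map limits how much these anomalies can matter. Throughout, we set
\[
\alpha=\epsilon/(100H^2),\qquad \bar\epsilon=H^{3/2}\epsilon\sqrt{\log(H/\epsilon)}.
\]

\begin{lemma}\label{lem:main}
Let $\epsilon\in(0,1/2]$. Let $\nu$ be a distribution on finitely many models, all $\epsilon$-served by one answer map. If $\disp(\nu)\le\alpha^6$, then $\E_{P\sim\nu}\,\err(P,M_\nu)=O(\bar\epsilon)$.
\end{lemma}

\begin{algorithm}[ht]
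\caption{From Reward-Free to Plug-in Learning: Arbitrary Classes}\label{alg:general}
\begin{algorithmic}[1]
\State Run the given reward-free algorithm. Let $\cP'\subseteq\cP$ be the models that its output $\epsilon$-serves.
\State $n\gets\lceil2\alpha^{-13}\log|\cP|\rceil$, \ $L\gets\lceil8\log(1/\delta)\rceil$
\For{$l=1,\dots,L$}
\State Draw a prior $\nu_1$ on $\cP'$ from the distribution $\Lambda$ of Section~\ref{sec:impl}
\For{episode $k=1,\dots,n$}
\State Play a policy attaining $\disp(\nu_k)$, and let $\nu_{k+1}$ be the posterior
\EndFor
\State $\hat P^l\gets M_{\nu_k}$ for a uniformly random $k\in[n]$
\EndFor
\State Output the $\hat P^l$ that is the center of the smallest $\err$-ball containing more than half of $\hat P^1,\dots,\hat P^L$
\end{algorithmic}
\end{algorithm}

\subsection{Implementation Details}\label{sec:impl}
The distribution $\Lambda$ is a finite mixture of priors, chosen to nearly minimize the worst expected error of $\hat P^l$ over $P\in\cP'$. Finding it requires no interaction. If a trajectory has probability zero under $\nu_k$, we set $\nu_{k+1}=\nu_k$. If $\cP'$ is empty, the output is arbitrary.

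\subsection{Sample Complexity}

\begin{theorem}\label{thm:general}
There is a universal constant $C$ such that, for every finite class $\cP$ and all $\epsilon,\delta\in(0,1/2]$,
\[
\Kp{1}\Big(\cP,\ CH^{3/2}\epsilon\sqrt{\log(H/\epsilon)},\ 2\delta\Big)\le\Krf(\cP,\epsilon,\delta)+O\Big((H^2/\epsilon)^{13}\log|\cP|\log(1/\delta)\Big).
\]
\end{theorem}

We have not optimized the degree of the polynomial. The next theorem shows that the loss in accuracy is tight.

\begin{theorem}\label{thm:lower}
For all $H\ge6$, $\eta\in(0,1/H]$ and $N\ge1$, there is a class $\cP$ of $1200N$ models with
\[
\Krf\big(\cP,\ 1203\,\eta\sqrt H,\ 0\big)=0
\qquad\text{and}\qquad
\Kp{1}\big(\cP,\ \eta H^2/60,\ 1/2\big)\ge N/(3H).
\]
When $\eta=1/H$, the same lower bound holds for $\Kp{2}$.
\end{theorem}

The ratio of the two accuracies is $\Omega(H^{3/2})$, and $N$ is arbitrary. Hence no conversion with a loss of $o(H^{3/2})$ exists, even if the overhead may be an arbitrary function of $H$ and $\epsilon$ times $\mathrm{polylog}|\cP|$. At $\eta=1/H$, an agent with no data solves every task to accuracy $O(H^{-1/2})$, while a plug-in learner needs $\Omega(|\cP|/H)$ episodes to reach accuracy $H/60$.

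\section{Removing the Loss in $H$}\label{sec:structured}

In this section, we show that the loss is a constant once the model is known coarsely. The reason is the following inequality, which needs no structure.

\begin{lemma}\label{lem:local}
If one answer map $\epsilon$-serves both $P$ and $Q$, then for every policy $\pi$ and reward $R$,
\[
\Delta_P(\pi,R)\le2\Delta_Q(\pi,R)+28\epsilon+32H^2D(P,Q).
\]
\end{lemma}

Without the answer map, the usual simulation argument has error of order $H\sqrt D$ and so needs $D\lesssim\epsilon^2/H^2$. Lemma~\ref{lem:local} needs only $D\lesssim\epsilon/H^2$. In the classes below, this takes a number of episodes of order $1/\epsilon$ instead of $1/\epsilon^2$.

\subsection{Algorithm}
Algorithm~\ref{alg:structured} shrinks a likelihood confidence set until it has this coarse diameter. It then returns any remaining model that the answer map serves. Each round records one transition for each step $h$. We write $\ell_{k,h}(Q)$ for the log-likelihood under $Q$ of the step-$h$ transitions recorded before round $k$. The parameters $n$ and $\beta$ are set in Appendix~\ref{app:warm}.

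\begin{algorithm}[ht]
\caption{From Reward-Free to Plug-in Learning: Structured Classes}\label{alg:structured}
\begin{algorithmic}[1]
\State $\gamma\gets\epsilon/(16H^2)$
\For{round $k=1,\dots,n$}
\State $\cU\gets\{Q\in\cP:\ \ell_{k,h}(Q)\ge\sup_{Q'\in\cP}\ell_{k,h}(Q')-\beta\text{ for all }h\}$
\State Find $Q,Q'\in\cU$ and $\pi_k$ with $\Hel(\PP^{\pi_k}_Q,\PP^{\pi_k}_{Q'})>\gamma$. If there are none, leave the loop.
\State Linear mixture class: play $\pi_k$ once and record all transitions.
\State Rank-$d$ class: for each $h$, play $\pi_k$ with a uniform action at step $h$ and record that transition.
\EndFor
\State Run the given reward-free algorithm, and output any model in $\cU$ that its answer map $\epsilon$-serves.
\end{algorithmic}
\end{algorithm}

\subsection{Sample Complexity}

\begin{theorem}\label{thm:structured}
Let $\epsilon,\delta\in(0,1/2]$. Then $\Kp{2}(\cP,30\epsilon,2\delta)\le\Krf(\cP,\epsilon,\delta)+K_0$, where
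\begin{itemize}
\item $K_0=\tilde O(d^2H^3/\epsilon)$ for every linear mixture class;
\item $K_0=\tilde O(d|\cA|H^4\log|\cP|/\epsilon)$ for every finite rank-$d$ class.
\end{itemize}
The model returned belongs to $\cP$. The notation $\tilde O$ hides logarithms of the displayed bound, of $B$ and of $1/\delta$.
\end{theorem}

Together with $\Krf\le\Kp{2}$, this extends the optimality statement of \citet{chen2022} from the worst feature map to every feature map, with no relation required between $d$ and $H$. Any structure that helps reward-free learning, such as sparsity or parameters shared across steps, helps plug-in learning equally, up to $K_0$ and constants.

The theorem fails with $\kappa=1$. Let $H=2$, and let $s_2$ be a coin flip with unknown bias, whatever the action. This is a linear mixture class with $\Krf=0$. By identity~\eqref{eq:count} below, a $(1,\epsilon)$-plug-in model determines the bias within $\epsilon$, which takes $\Omega(1/\epsilon^2)$ episodes.

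\section{Conclusion}
For arbitrary finite classes, committing to one model costs a factor $\tilde\Theta(H^{3/2})$ in accuracy. For linear mixture and low-rank classes it costs a constant factor and an additive term of order $1/\epsilon$.

Our upper bounds allow the competing learner to return history-dependent policies, and allow the solver to be inexact. The lower bound uses both freedoms, as well as a large action set. We do not know the optimal exponent when answers must be Markov or solvers must be exact. Efficient reductions and restricted reward classes also remain open.

\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2020a)]{flambe2020} A.~Agarwal, S.~Kakade, A.~Krishnamurthy, W.~Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. \emph{NeurIPS}, 2020.
\bibitem[Agarwal et~al.(2020b)]{agarwal2020} A.~Agarwal, S.~Kakade, L.~F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. \emph{COLT}, 2020.
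\bibitem[Ayoub et~al.(2020)]{ayoub2020} A.~Ayoub, Z.~Jia, C.~Szepesv\'ari, M.~Wang, L.~F. Yang. Model-based reinforcement learning with value-targeted regression. \emph{ICML}, 2020.
\bibitem[Chen et~al.(2022a)]{chenmeibai2022} F.~Chen, S.~Mei, Y.~Bai. Unified algorithms for RL with decision-estimation coefficients: PAC, reward-free, preference-based learning, and beyond. arXiv:2209.11745, 2022.
\bibitem[Chen et~al.(2022b)]{chen2022} X.~Chen, J.~Hu, L.~F. Yang, L.~Wang. Near-optimal reward-free exploration for linear mixture MDPs with plug-in solver. \emph{ICLR}, 2022. arXiv:2110.03244.
\bibitem[Cui and Yang(2020)]{cui2020} Q.~Cui, L.~F. Yang. Is plug-in solver sample-efficient for feature-based reinforcement learning? \emph{NeurIPS}, 2020.
\bibitem[Foster et~al.(2021)]{foster2021} D.~J. Foster, S.~Kakade, J.~Qian, A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
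\bibitem[Jayram(2009)]{jayram2009} T.~S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. \emph{APPROX--RANDOM}, 2009.
\bibitem[Jin et~al.(2020)]{jin2020} C.~Jin, A.~Krishnamurthy, M.~Simchowitz, T.~Yu. Reward-free exploration for reinforcement learning. \emph{ICML}, 2020.
\bibitem[Letcher et~al.(2026)]{letcher2026} A.~Letcher, M.~Fellows, A.~D. Goldie, J.~Richens, J.~N. Foerster, O.~Richardson. Inverting the Bellman equation: From $Q$-values to world models. arXiv:2606.21173, 2026.
\bibitem[Liu et~al.(2023)]{liu2023} Q.~Liu, P.~Netrapalli, C.~Szepesv\'ari, C.~Jin. Optimistic MLE: A generic model-based algorithm for partially observable sequential decision making. \emph{STOC}, 2023.
\bibitem[M\'enard et~al.(2021)]{menard2021} P.~M\'enard, O.~D. Domingues, A.~Jonsson, E.~Kaufmann, E.~Leurent, M.~Valko. Fast active learning for pure exploration in reinforcement learning. \emph{ICML}, 2021.
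\bibitem[Ng et~al.(1999)]{ng1999} A.~Y. Ng, D.~Harada, S.~Russell. Policy invariance under reward transformations. \emph{ICML}, 1999.
\bibitem[Richens et~al.(2025)]{richens2025} J.~Richens, D.~Abel, A.~Bellot, T.~Everitt. General agents contain world models. \emph{ICML}, 2025. arXiv:2506.01622.
\bibitem[Ridel and Cohen(2026)]{ridel2026} O.~Ridel, A.~Cohen. Improved bounds for reward-agnostic and reward-free exploration. arXiv:2602.16363, 2026.
\bibitem[Russo and Van~Roy(2016)]{russo2016} D.~Russo, B.~Van~Roy. An information-theoretic analysis of Thompson sampling. \emph{JMLR}, 2016.
\bibitem[Wagenmaker et~al.(2022)]{wagenmaker2022} A.~Wagenmaker, Y.~Chen, M.~Simchowitz, S.~S. Du, K.~Jamieson. Reward-free RL is no harder than reward-aware RL in linear Markov decision processes. \emph{ICML}, 2022.
\bibitem[Wang et~al.(2020)]{wang2020} R.~Wang, S.~S. Du, L.~F. Yang, R.~Salakhutdinov. On reward-free reinforcement learning with linear function approximation. \emph{NeurIPS}, 2020.
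\bibitem[Wang et~al.(2024)]{wang2024} Z.~Wang, D.~Zhou, J.~C.~S. Lui, W.~Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.
\bibitem[Zhang et~al.(2023)]{zhang2023} J.~Zhang, W.~Zhang, Q.~Gu. Optimal horizon-free reward-free exploration for linear mixture MDPs. \emph{ICML}, 2023.
\end{thebibliography}

\appendix

\section{Omitted Details in Section~\ref{sec:general}}

\subsection{Notations}
Fix $\nu$ and the answer map of Lemma~\ref{lem:main}, and write $M=M_\nu$. Every function indexed by a step is zero at step $H+1$.

\begin{center}
\begin{tabular}{ll}
\hline
\textbf{Symbol}&\textbf{Explanation}\\ \hline
$Z_P$ & Triples $(h,s,a)$ at which $P$ differs noticeably from $M$\\
$\cE$ & Pairs $(h,s)$ from which some policy is informative\\
$P^1,\dots,P^m$ & Independent samples from $\nu$, with $m=2H$\\
$p^i_h(s,a)$ & Probability of visiting $Z_{P^i}$ by playing $a$ and then a default action\\
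$F^i_1(s_1)$ & The normalized error $\err(P^i,M)/H$\\
$c_h(s,a)$ & The toll, which is the action gap in $M$ for the constructed reward\\
$W^i_h(s)$ & The gain: optimal value in $P^i$ minus optimal value in $M$\\
$U^i_h(s)$ & A simplified gain that ignores the tolls of the other samples\\ \hline
\end{tabular}
\end{center}

\subsection{Proof Overview}
We draw $2H$ models from $\nu$. Each has a value function that witnesses its error. We add these functions with random signs, and scale the sum by $\lambda\approx H^{-1/2}$ to keep it bounded. We use the sum as a shaping potential, so that all actions are tied in $M$. We then charge a toll on any action that may reveal one of the sampled models. The toll is a $1/(2H)$ fraction of what that model stands to gain.

A policy that knows its model pays at most $H$ tolls, and keeps a gain of order $\lambda\,\err/H$ (Lemmas~\ref{lem:compare} and~\ref{lem:signs}). The answer map does not know the model. To collect all the gains it must pay tolls for all $2H$ candidates, yet it must also be near-optimal in $M$. So the average gain is $O(\epsilon)$ (Lemma~\ref{lem:toll}), which gives $\err\lesssim H\epsilon/\lambda$.

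\subsection{Reduction to Sparse Perturbations}
Let $Z_P=\{(h,s,a):\TV(P_h(\cdot|s,a),M_h(\cdot|s,a))>\alpha\}$. By convexity of $\TV$ and Lemma~\ref{lem:div}(a), every policy $\pi$ satisfies
\[
\E_{P\sim\nu}\E^\pi_P\sum_h\TV\big(P_h(\cdot|s_h,a_h),M_h(\cdot|s_h,a_h)\big)\le2H\alpha^6.
\]
Markov's inequality gives $\E_\nu\PP^\pi_P(\text{visit }Z_P)\le2H\alpha^5$, and Lemma~\ref{lem:div}(b) gives $\E_\nu\TV(\PP^\pi_P,\PP^\pi_M)\le2H\alpha^6$. Hence
\begin{equation}\label{eq:rare}
\E_{P\sim\nu}\,\PP^\pi_M(\text{visit }Z_P)\le\alpha^4\quad\text{for every policy }\pi.
\end{equation}
Replace each $P$ by the model that equals $P$ on $Z_P$ and $M$ elsewhere, keeping $M$ and $Z_P$ fixed. By Lemma~\ref{lem:div}(b), every value changes by at most $H^2\alpha=\epsilon/100$. So it suffices to prove Lemma~\ref{lem:main} for the new models, and these are $2\epsilon$-served. From now on $P=M$ outside $Z_P$, and \eqref{eq:rare} gives $\E_\nu\TV(\PP^\pi_P,\PP^\pi_M)\le\alpha^4$.

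Let $\cE$ be the set of pairs $(h,s)$ for which some policy $\pi$, started at $s$ at step $h$, has $\E_{P\sim\nu}\PP^\pi_M(\text{visit }Z_P)>\alpha^3$.

\begin{lemma}\label{lem:null}
The answer map $3\epsilon$-serves $M$. Moreover, $\E_{P\sim\nu}\max_\pi\E^\pi_P\sum_h\one\{(h,s_h)\in\cE\}\le3\epsilon$.
\end{lemma}
\begin{proof}
Fix $R$. Neither $\hat\pi_R$ nor an optimal policy of $M$ depends on $P$. So each of their values differs between $P$ and $M$ by at most $H\alpha^4$ on average. Thus $\Delta_M(\hat\pi_R,R)\le2\epsilon+2H\alpha^4\le3\epsilon$.

Any policy can be modified to switch, on first entering $\cE$, to the policy in the definition of $\cE$. So \eqref{eq:rare} implies $\PP^\pi_M(\text{visit }\cE)\le\alpha$ for all $\pi$. For the reward $R=\one_{\cE}$ we obtain
$\E_\nu V^*_P(R)\le2\epsilon+\E_\nu V^{\hat\pi_R}_P(R)\le2\epsilon+H\alpha+H\alpha^4\le3\epsilon$.
\end{proof}

\subsection{Construction of the Reward}
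Let $m=2H$ and $\lambda=(8m\log(2/\alpha))^{-1/2}\le1/2$. Draw $P^1,\dots,P^m\sim\nu$ and uniform signs $\xi_1,\dots,\xi_m$, all independently.

\paragraph{Probes}
Fix a default action $a_0$. Let $p^i_h(s,a)$ be the probability in $M$ of visiting $Z_{P^i}$ at step $h$ or later, when $a$ is played at $(h,s)$ and $a_0$ is played afterwards. Thus
\begin{equation}\label{eq:p}
p^i_h(s,a)=1\ \text{ on }Z_{P^i},\qquad p^i_h(s,a)=M_h[p^i_{h+1}(\cdot,a_0)](s,a)\ \text{ elsewhere}.
\end{equation}
Call $(h,s)$ \emph{$i$-private} if $p^i_h(s,a_0)>\alpha$, and \emph{$i$-public} otherwise. Call $(h,s,a)$ an \emph{$i$-probe} if $(h,s)$ is $i$-public, $a\ne a_0$ and $p^i_h(s,a)>\alpha^2$.

\paragraph{Potentials}
Choose a deterministic Markov policy $\pi^i$ and a reward $R^i$, depending only on $P^i$, with $V^{\pi^i}_{P^i}(R^i)-V^{\pi^i}_M(R^i)=\err(P^i,M)$. The sign can be arranged by replacing $R^i$ with $1-R^i$. For this reward put
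\[
\Phi^i_h=V^{\pi^i}_{M,h}/H\in[0,1],\qquad F^i_h=\big(V^{\pi^i}_{P^i,h}-V^{\pi^i}_{M,h}\big)/H\in[-1,1].
\]
Define
\[
\Psi^i_h(s)=\begin{cases}\big[\lambda\sum_{j\ne i}\xi_j\Phi^j_h(s)\big]_{-1/2}^{1/2}&\text{if $(h,s)$ is $i$-public},\\[3pt] M_h\Psi^i_{h+1}(s,\pi^i_h(s))&\text{if $(h,s)$ is $i$-private},\end{cases}
\qquad T^i_h=\Psi^i_h+\lambda\xi_i\Phi^i_h.
\]
Let $T_h(s)=T^j_h(s)$ for the least $j$ such that $(h,s)$ is $j$-private. If there is no such $j$, let $T_h(s)=[\lambda\sum_j\xi_j\Phi^j_h(s)]_{-1}^1$. The functions $T^i$ and $T$ take values in $[-1,1]$.

\paragraph{Reward}
For $h=H,\dots,1$, with $j$ ranging over $[m]$, define
\begin{align*}
G^j_h(s,a)&=P^j_hV^j_{h+1}(s,a)-M_hV^0_{h+1}(s,a),\\
c_h(s,a)&=\one\{a\ne a_0\}\max_j\big(G^j_h(s,a)-4\big)_++\frac1m\sum_j\big[G^j_h(s,a)\big]_0^1\,\one\{(h,s,a)\text{ is a $j$-probe}\},\\
W^j_h(s)&=\max_a\big\{G^j_h(s,a)-c_h(s,a)\big\},\\
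V^0_h(s)&=\min\big\{T_h(s),\ 6-\max_jW^j_h(s)\big\},\qquad V^j_h=V^0_h+W^j_h,\\
R_h(s,a)&=V^0_h(s)-M_hV^0_{h+1}(s,a)-c_h(s,a).
\end{align*}

\begin{lemma}\label{lem:reward}
The following statements hold for all $j\in[m]$.
\begin{enumerate}
\item[(a)] For the reward $R$, the optimal values in $M$ and $P^j$ are $V^0$ and $V^j$. The action gaps are $c$ and $W^j-G^j+c$, respectively.
\item[(b)] $V^j\le6$, $-6\le V^0\le1$, $G^j\le12$, $0\le c\le9$ and $-16\le R\le7$.
\item[(c)] $-17Hp^j_h(s,a)\le G^j_h(s,a)\le4+8p^j_h(s,a)$. The same bounds hold for $W^j_h(s)$, with $a=a_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $R_h+M_hV^0_{h+1}=V^0_h-c_h$, with $c\ge0$ and $c_h(s,a_0)=0$. Also $R_h+P^j_hV^j_{h+1}=V^0_h+G^j_h-c_h$. Maximizing over $a$ gives the Bellman equations.

(b) The bounds at step $h+1$ give $G^j_h\le12$, and hence $W^j_h\le12$. The other bounds at step $h$ follow from the definitions.

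(c) We use backward induction. On $Z_{P^j}$ we have $p^j=1$, and the bounds on $G^j$ follow from (b) and $V^j\ge-16H$. Elsewhere $G^j_h=M_hW^j_{h+1}$, and they follow from \eqref{eq:p}. Finally, $G^j_h(s,a_0)\le W^j_h(s)\le\max\{G^j_h(s,a_0),4\}$.
\end{proof}

\subsection{Upper Bound on the Gain}
In the next three lemmas, $\E$ without subscripts is over the sampled models and the signs.

\begin{lemma}\label{lem:toll}
$\frac1m\sum_{i}\E\,W^i_1(s_1)\le O(\epsilon)$.
\end{lemma}
\begin{proof}
Fix the samples and signs, and let $\sigma=\hat\pi_R$. The reward lies in an interval of length $23$. So $\Delta_{P^i}(\sigma,R)\le46\epsilon$ for every $i$, and by Lemma~\ref{lem:null},
\begin{equation}\label{eq:tolls}
\E^\sigma_M\sum_hc_h(s_h,a_h)=\Delta_M(\sigma,R)\le69\epsilon.
\end{equation}
Fix $i$. Let $\tau$ be the first step at which $(h,s_h)$ is $i$-private or $(h,s_h,a_h)$ is an $i$-probe, with $\tau=H+1$ if there is none. For $h<\tau$ we have $p^i_h(s_h,a_h)\le\alpha<1$, so the triple is outside $Z_{P^i}$. Therefore the trajectory up to $(s_\tau,a_\tau)$ has the same law in $P^i$ and $M$, and $G^i_h=M_hW^i_{h+1}$ before $\tau$. Keep only the steps $h\le\tau$ in \eqref{eq:gap}, and use Lemma~\ref{lem:reward}(a). This gives
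\begin{equation}\label{eq:telescope}
46\epsilon\ge\E^\sigma_M\sum_{h\le\tau}\big(W^i_h(s_h)-G^i_h(s_h,a_h)\big)=W^i_1(s_1)-\E^\sigma_MG^i_\tau(s_\tau,a_\tau).
\end{equation}
For $h<\tau$ we also have $p^i_h(s_h,a_h)\le p^i_h(s_h,a_0)+\alpha^2$. By \eqref{eq:p}, $\E^\sigma_Mp^i_\tau(s_\tau,a_0)\le p^i_1(s_1,a_0)+H\alpha^2$. So the probability of stopping at a private state is at most $p^i_1(s_1,a_0)/\alpha+H\alpha$. Since $G^i\le12[G^i]_0^1$, inequality \eqref{eq:telescope} gives
\[
W^i_1(s_1)\le46\epsilon+12\Big(\frac{p^i_1(s_1,a_0)}{\alpha}+H\alpha\Big)+12\,\E^\sigma_M\sum_h\big[G^i_h(s_h,a_h)\big]_0^1\one\{i\text{-probe}\}.
\]
By the definition of $c$ and \eqref{eq:tolls}, the last term averages over $i$ to at most $12\cdot69\epsilon$. By \eqref{eq:rare}, $\E\,p^i_1(s_1,a_0)\le\alpha^4$. The lemma follows.
\end{proof}

\subsection{Lower Bound on the Gain}
Fix $i$. In this subsection, ``public'' and ``private'' refer to $i$. We abbreviate $\mathsf Pf(s)=P^i_hf(s,\pi^i_h(s))$ and $\mathsf Mf(s)=M_hf(s,\pi^i_h(s))$. Define
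\[
X_h=(\mathsf P-\mathsf M)T^i_{h+1}+\mathsf PU^i_{h+1},\qquad
U^i_h(s)=\begin{cases}(1-\frac1m)[X_h(s)]_0^1&\text{if $(h,s)$ is public},\\ X_h(s)&\text{if $(h,s)$ is private}.\end{cases}
\]
Let $Y=T^i+U^i$. At public states $Y\le2$. At private states $T^i_h=\lambda\xi_iR^i_h/H+\mathsf MT^i_{h+1}$, where $R^i_h$ is evaluated at the action $\pi^i_h(s)$. There we get $Y_h=\lambda\xi_iR^i_h/H+\mathsf PY_{h+1}$. Hence, everywhere,
\begin{equation}\label{eq:XY}
Y_h\le3,\qquad X_h=\mathsf PY_{h+1}-\mathsf MT^i_{h+1}\le4.
\end{equation}

\begin{lemma}\label{lem:compare}
$\E\,U^i_1(s_1)\le\E\,W^i_1(s_1)+O(\epsilon)$.
\end{lemma}
\begin{proof}
Let $I_h(s)$ be the indicator that at least one of the following holds:
\begin{itemize}
\item $|\lambda\sum_{j\ne i}\xi_j\Phi^j_h(s)|>1/2$;
\item $p^j_h(s,a)>\alpha^2$ for some $j\ne i$ and some $a\in\{a_0,\pi^i_h(s)\}$.
\end{itemize}
If $I_h(s)=0$, then $T_h(s)=T^i_h(s)$. Hence $V^0\le T^i+2I$ everywhere. Let $J_h=\max\{0,\,U^i_h-W^i_h,\,Y_h-V^i_h\}$. We claim that
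\begin{equation}\label{eq:J}
J_h\le\mathsf PJ_{h+1}+2\mathsf MI_{h+1}+16I_h+17H\alpha.
\end{equation}

Fix $(h,s)$ and consider the action $\pi^i_h(s)$. Put $x=\mathsf PJ_{h+1}+2\mathsf MI_{h+1}$. By \eqref{eq:XY}, $G^i_h\ge X_h-x$. By Lemma~\ref{lem:reward}(b,c), the indices $j\ne i$ contribute at most $9I_h+8\alpha^2$ to the toll. Let $\varphi(t)=\min\{t,4\}-\frac1m[t]_0^1\one\{(h,s)\text{ public}\}$, which is nondecreasing and $1$-Lipschitz. Then
\[
W^i_h\ge\varphi(G^i_h)-9I_h-8\alpha^2\ge\varphi(X_h)-x-9I_h-8\alpha^2.
\]
At a private state, $\varphi(X_h)=U^i_h$ by \eqref{eq:XY}. At a public state with $X_h\ge0$, we have $\varphi(X_h)\ge U^i_h$. At a public state with $X_h<0$, we have $U^i_h=0\le W^i_h+17H\alpha$ by Lemma~\ref{lem:reward}(c). In all three cases,
\[
U^i_h-W^i_h\le x+9I_h+17H\alpha.
\]
If $I_h=0$, then $W^j_h\le5$ for $j\ne i$ by Lemma~\ref{lem:reward}(c). So $V^i_h=\min\{T^i_h+W^i_h,6\}$, and $Y_h-V^i_h\le(U^i_h-W^i_h)_+$. If $I_h=1$, then $Y_h-V^i_h\le7+U^i_h-W^i_h$, since $T^i-V^0\le7$. This proves \eqref{eq:J}.

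Condition on $P^i$ and unroll \eqref{eq:J} along $\PP^{\pi^i}_{P^i}$. This law is independent of the other samples and of the signs. Let $(h,s)\notin\cE$ and $j\ne i$. Consider the quantities
\[
p^j_h(s,a_0),\quad p^j_h(s,\pi^i_h(s)),\quad \mathsf M[p^j_{h+1}(\cdot,a_0)](s),\quad \mathsf M[p^j_{h+1}(\cdot,\pi^i_{h+1}(\cdot))](s).
\]
Each is at most the probability in $M$ of visiting $Z_{P^j}$ from $(h,s)$ under a policy independent of $P^j$. So each has mean at most $\alpha^3$. By Hoeffding's inequality, the first condition defining $I$ has probability at most $\alpha$ at any fixed state. By Markov's inequality, $I_h(s)$ and $\mathsf MI_{h+1}(s)$ therefore both have mean at most $\alpha+2m\alpha$.

The steps outside $\cE$ thus contribute $O(H^2\alpha)=O(\epsilon)$ to $\E J_1(s_1)$. Each step in $\cE$ contributes $O(1)$, and the expected number of such steps is at most $3\epsilon$ by Lemma~\ref{lem:null}.
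\end{proof}

\begin{lemma}\label{lem:signs}
$\lambda\,\E F^i_1(s_1)\le14\,\E\,U^i_1(s_1)+\alpha^3$.
\end{lemma}
\begin{proof}
Fix the models and the signs $\xi_{-i}=(\xi_j)_{j\ne i}$. Consider the four sign vectors obtained by choosing $\xi_i=\pm1$ and by keeping or negating $\xi_{-i}$. Let $S^+$ be the sum of the two functions $U^i$ with $\xi_i=1$, and let $S$ be the sum of all four. Put $f_h=(\mathsf P-\mathsf M)\Phi^i_{h+1}$, so that $F^i_h=f_h+\mathsf PF^i_{h+1}$.

The function $\Psi^i$ is odd in $\xi_{-i}$ and does not depend on $\xi_i$. So the two functions $X_h$ with $\xi_i=1$ sum to $2\lambda f_h+\mathsf PS^+_{h+1}$, and all four sum to $\mathsf PS_{h+1}$. At public states $0\le S^+\le S$. At private states $S_h=\mathsf PS_{h+1}$. Hence $S\ge0$ everywhere.

Run $\pi^i$ in $P^i$, write $\E'$ for the expectation over this trajectory, and evaluate all functions along it. Let $\tau$ be the first step at which the state is public and one of the four values $X_h$ exceeds $1$, with $\tau=H+1$ if there is none. Before $\tau$ we have $S_h\ge(1-\frac1m)\mathsf PS_{h+1}$. Since $(1-\frac1m)^H\ge\frac12$, optional stopping gives $\E'S_{h\wedge\tau}\le2S_1$ for all $h\le H+1$. When $\tau\le H$ we have $S_\tau\ge\frac12$. So this event has probability at most $4S_1$, and
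\[
\E'\sum_{h<\tau}f_h=F^i_1-\E'F^i_\tau\ge F^i_1-4S_1.
\]
At a public state before $\tau$, each of the four functions satisfies $U^i_h=(1-\frac1m)(X_h)_+\ge X_h-\frac2mU^i_h$. So at every state before $\tau$, public or private,
\[
S^+_h\ge2\lambda f_h+\mathsf PS^+_{h+1}-\tfrac2mS_h.
\]
Sum over $h<\tau$ and use $S^+_\tau\ge0$ and $m=2H$. We get $S^+_1\ge2\lambda(F^i_1-4S_1)-2S_1$.

If $(1,s_1)$ is public, then $S^+_1\le S_1$, and so $2\lambda F^i_1\le7S_1$. By \eqref{eq:rare}, it is private with probability at most $\alpha^3$. In that case we use $F^i_1\le1$ and $S_1\ge0$. Finally, $\E S_1=4\,\E U^i_1$ by symmetry of the signs.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:main}}
Average Lemmas~\ref{lem:compare} and~\ref{lem:signs} over $i$ and apply Lemma~\ref{lem:toll}. This gives $\frac\lambda H\,\E_\nu\err(P,M)=O(\epsilon)$. Since $1/\lambda=O(\sqrt{H\log(H/\epsilon)})$, the lemma follows. \qed

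\subsection{Proof of Theorem~\ref{thm:general}}
We may assume $|\cP|\ge2$. With probability at least $1-\delta$, the true model is in $\cP'$. Condition on such a $\cP'$.

First suppose that the true model is drawn from the prior $\nu_1$ used in one repetition. Given the past, it has law $\nu_k$. Let $\pi$ be the policy of episode $k$, and let $\bar\PP=\E_{P\sim\nu_k}\PP^\pi_P$. By Pinsker's inequality and the triangle inequality, the information gained in this episode is
\[
\E_{\nu_k}\mathrm{KL}(\PP^\pi_P\,\|\,\bar\PP)\ge2\big(\E_{\nu_k}\TV(\PP^\pi_P,\bar\PP)\big)^2\ge\tfrac12\disp(\nu_k)^2.
\]
The expected total information is at most $\log|\cP|$. So for uniform $k$, the probability that $\disp(\nu_k)>\alpha^6$ is at most $2\log|\cP|/(n\alpha^{12})\le\alpha$. By Lemma~\ref{lem:main} and $\err\le H$, the expected error of $\hat P^l$ is at most $C_1\bar\epsilon$ for a universal constant $C_1$.

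Let $r(\nu)\in[0,H]^{\cP'}$ list the expected error under each true model when the prior $\nu$ is used. We have shown that $\langle\nu,r(\nu)\rangle\le C_1\bar\epsilon$ for all $\nu$. Apply the minimax theorem to the closed convex hull of these vectors. It yields a finite mixture $\Lambda$ of priors with expected error at most $2C_1\bar\epsilon$ for every $P\in\cP'$.

Each $\hat P^l$ is then within $8C_1\bar\epsilon$ of the true model with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, with probability at least $1-\delta$. On that event the selected ball has radius at most $16C_1\bar\epsilon$ and contains one of these models. So the output has error at most $24C_1\bar\epsilon$, and it is a $(1,48C_1\bar\epsilon)$-plug-in model. \qed

\section{Omitted Details in Section~\ref{sec:structured}}

\subsection{Proof of Lemma~\ref{lem:local}}
The inequality is preserved by mixing policies, so let $\pi$ be deterministic. Write $D=D(P,Q)$, and take all gaps with respect to $R$. Let $\tau$ be the first step with $g^P_\tau(s_\tau,a_\tau)>1$, with $\tau=H+1$ if there is none. It is a stopping time of the state sequence.

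Let $X_P$ and $X_Q$ be the sums of $g^P$ and $g^Q$ over $h<\tau$. Let $Y_P$ and $Y_Q$ be the sub-optimalities, in $P$ and $Q$, of the continuation of $\pi$ from the history ending at $s_\tau$. Both are zero if $\tau=H+1$. By \eqref{eq:gap},
\[
\Delta_P(\pi,R)=\E^\pi_P[X_P+Y_P],\qquad\Delta_Q(\pi,R)=\E^\pi_Q[X_Q+Y_Q].
\]

\paragraph{Before $\tau$}
We refund most of each small gap. Let $b=\min\{g^P,1\}$, let $R'=R+\frac34b\in[0,2]$, and let $\sigma=\hat\pi_{R'}$. In $P$, the reward $R'$ has the same optimal values as $R$, and its gaps are $g^P-\frac34b\ge b/4$. Hence $\E^\sigma_P\sum_hb_h\le8\epsilon$. By Lemma~\ref{lem:div}(c), $\E^\sigma_Q\sum_hb_h\le16\epsilon+2HD$. Therefore
\[
V^*_Q(R')\le V^\sigma_Q(R')+2\epsilon\le V^*_Q(R)+14\epsilon+\tfrac32HD.
\]
Now consider the policy that follows $\pi$ before $\tau$ and is optimal for $(Q,R)$ from $\tau$ on. It shows that
\[
V^*_Q(R')\ge V^*_Q(R)-\E^\pi_QX_Q+\tfrac34\E^\pi_QX_P.
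\]
Combine the two displays, and apply Lemma~\ref{lem:div}(c) to $X_P\in[0,H]$:
\begin{equation}\label{eq:before}
\E^\pi_PX_P\le\tfrac32\E^\pi_QX_P+3HD\le2\E^\pi_QX_Q+28\epsilon+6HD.
\end{equation}

\paragraph{From $\tau$ on}
Let $D_h(s)$ be defined like $D$, for trajectories started at $(h,s)$, with $D_{H+1}=0$. Consider the policy that follows $\pi$ before $\tau$ and then attains $D_\tau(s_\tau)$. Lemma~\ref{lem:div}(a) applied to this policy gives $\E^\pi_PD_\tau(s_\tau)\le4D$.

Every value from $(\tau,s_\tau)$ differs between $P$ and $Q$ by at most $H\sqrt{D_\tau(s_\tau)}$. If $\tau\le H$, then $Y_P>1$. Using $t\le\frac14+t^2$, we get
\[
Y_P\le Y_Q+2H\sqrt{D_\tau(s_\tau)}\le Y_Q+\tfrac14Y_P+4H^2D_\tau(s_\tau).
\]
Rearrange, take expectations, and apply Lemma~\ref{lem:div}(c) to $Y_Q\in[0,H]$:
\[
\E^\pi_PY_P\le\tfrac43\E^\pi_PY_Q+\tfrac{64}3H^2D\le2\E^\pi_QY_Q+4HD+\tfrac{64}3H^2D.
\]
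Adding \eqref{eq:before} proves the lemma. \qed

\subsection{High-probability Events}\label{app:warm}
Let $P$ be the true model, and put $d_h(Q)=\Hel(P_h(\cdot|s_h,a_h),Q_h(\cdot|s_h,a_h))$. Let $\E_{j,h}$ be the expectation, given the earlier rounds, over the step-$h$ transition recorded in round $j$. Set $\beta=2\log(H\mathcal N/\delta)+2$. Here $\mathcal N=(1+4Bdn^2)^d$ for a linear mixture class, and $\mathcal N=|\cP|$ for a finite class.

\begin{lemma}\label{lem:mle}
With probability at least $1-\delta$, in every round $k\le n$ we have $P\in\cU$, and $\sum_{j<k}\E_{j,h}d_h(Q)\le2\beta$ for all $Q\in\cU$ and $h\in[H]$.
\end{lemma}
\begin{proof}
In the linear mixture case, taking $V$ to be an indicator shows that
\begin{equation}\label{eq:l1}
\sum_{s'}|v^\top\phi(s,a,s')|\le2\|v\|_2\quad\text{for all }v\in\mathbb R^d.
\end{equation}
Fix $h$ and let $r=1/(2dn^2)$. Take an $r$-net of the allowed parameters $\theta_h$, of size at most $\mathcal N$. For each net point $\theta'$ let $\bar q=\theta'^\top\phi+r\|\phi\|_1$. Every $Q_h$ is dominated by some $\bar q$, and by \eqref{eq:l1} each $\bar q(\cdot|s,a)$ has mass at most $1+n^{-2}$. For a finite class take $\bar q=Q_h$.

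Let $L_j=\sqrt{\bar q/P_h}$, evaluated at the transition recorded in round $j$. By Cauchy--Schwarz, $\E_{j,h}L_j\le1-\frac12\E_{j,h}d_h(Q)+1/n$ for every $Q$ dominated by $\bar q$. Since $te^{1-t}\le1$, the products $\prod_{j<k}L_j\exp(1-\E_{j,h}L_j)$ form a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta$, for all $k\le n$, $h$ and $Q$,
\[
\ell_{k,h}(Q)-\ell_{k,h}(P)+\sum_{j<k}\E_{j,h}d_h(Q)\le\beta.
\]
Both claims follow from the definition of $\cU$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:structured}}
Work on the event of Lemma~\ref{lem:mle}, and suppose that the loop completes all $n$ rounds. By the triangle inequality, in round $k$ some $Q^k\in\cU$ has $\Hel(\PP^{\pi_k}_P,\PP^{\pi_k}_{Q^k})>\gamma/4$. Lemma~\ref{lem:div}(b) gives
\begin{equation}\label{eq:progress}
\frac{n\gamma}{40}\le\sum_{h=1}^H\sum_{k=1}^n\E^{\pi_k}_Pd_h(Q^k).
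\end{equation}
We bound the inner sum for a fixed $h$.

\paragraph{Linear mixture classes}
For $p\ge0$ let $\psi_p(z)=\sqrt{p^2+z^2}-p\le|z|$. This function is even and convex. It is also a concave function of $z^2$ that vanishes at zero, so $\psi_p(x+u)+\psi_p(x-u)\le2\psi_p(x)+2\psi_p(u)$.

Let $q\ge0$, $z=q-p$ and $w=\max\{p,q\}$. Then $\psi_p(z)=z^2/(\sqrt{p^2+z^2}+p)$, with denominator in $[w,3w]$. Also $(\sqrt p-\sqrt q)^2=z^2/(\sqrt p+\sqrt q)^2$, with denominator in $[w,4w]$. Define
\[
f_k(u)=\E^{\pi_k}_P\sum_{s'}\psi_{P_h(s'|s_h,a_h)}\big(2B\,u^\top\phi(s_h,a_h,s')\big),\qquad u(Q)=\frac{\theta^Q_h-\theta^P_h}{2B}.
\]
Then $\|u(Q)\|_2\le1$ and $\frac13\E^{\pi_k}_Pd_h(Q)\le f_k(u(Q))\le4\E^{\pi_k}_Pd_h(Q)$. By \eqref{eq:l1}, $f_k(u)\le4B\|u\|_2$. Lemma~\ref{lem:potential}, with $u_k=u(Q^k)$ and $b=8\beta$, bounds the inner sum by $O(d\beta\log(2+nB))$. Since $\beta=\tilde O(d)$, inequality \eqref{eq:progress} fails for some $n=\tilde O(d^2H/\gamma)$.

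\paragraph{Rank-$d$ classes}
The laws of $s_h$ in $P$, over all policies, form a compact set whose span has dimension $d'\le d$. Choose a basis $\mu^1,\dots,\mu^{d'}$ of maximal volume among them. By Cramer's rule, the law under $\pi_k$ is $\sum_lx_{k,l}\mu^l$ with $|x_{k,l}|\le1$.

Let $2\sqrt d\,u_l(Q)\in[0,2]$ be the mean of $d_h(Q)$ when $s_h\sim\mu^l$ and $a_h$ is uniform. Let $f_k(u)=2\sqrt d\,|x_k^\top u|\le2d\|u\|_2$. Then $\|u(Q)\|_2\le1$ and $f_k(u(Q))=\E_{k,h}d_h(Q)\ge\E^{\pi_k}_Pd_h(Q)/|\cA|$. Lemma~\ref{lem:potential}, with $b=2\beta$, bounds the inner sum by $O(|\cA|d\beta\log(2+nd))$. So \eqref{eq:progress} fails for some $n=\tilde O(d|\cA|H\log|\cP|/\gamma)$. Each round uses $H$ episodes.

\paragraph{Conclusion}
With these choices of $n$, the loop exits early. The set $\cU$ then contains $P$ and has $D$-diameter at most $\gamma$. With probability at least $1-\delta$, the answer map serves $P$, so an output $\hat P$ exists. Lemma~\ref{lem:local} gives $\Delta_P\le2\Delta_{\hat P}+28\epsilon+32H^2\gamma=2\Delta_{\hat P}+30\epsilon$. \qed

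\section{The Lower Bound for Plug-in Learning}

We prove Theorem~\ref{thm:lower}. In our class, one unknown action biases a rare transition. Using that action once reveals the model, through a signal that has no effect on values.

\subsection{The Hard Class}
Let $n=1200$. The states are a hub $s_1$, states $e_{k,u}$ and $e'_{k,u}$ for $k\in[N]$ and $u\in\mathbb Z_{n+1}$, and \emph{landing states} $y\in[n]^N$. An action is a pair $(k,z)$ with $k\in[N]$ and $z\in[n]^N\cup\{\mathrm{stay}\}$. The reference model $M$ has the following transitions at every step.
\begin{itemize}
\item At the hub, the action $(k,z)$ leads to $e_{k,u}$ with $u$ uniform.
\item From $e_{k,u}$, every action leads to $e'_{k,u}$.
\item From $e'_{k,u}$, every action leads to a uniform landing state with probability $\eta$, and to the hub otherwise.
\item At a landing state, the action $(k,z)$ moves to $z$, or stays in place if $z=\mathrm{stay}$.
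\end{itemize}
For $i\in[N]$ and $j\in[n]$, the model $P^{i,j}$ differs from $M$ in two places. The state $e_{i,u}$ leads to $e'_{i,u+j}$. The landing state reached from $e'_{i,u}$ is uniform on $\{y:y_i=j\}$. Let $\cP=\{P^{i,j}\}$.

\subsection{Reward-Free Learning Needs No Samples}
Fix $R$. Optimal actions away from the hub do not depend on the model, and our policy takes them. Once it observes a shift from $u$ to $u+j$, it knows the model and acts optimally. It remains to choose the index $k$ at the hub before a shift is seen. The coordinate $z$ is chosen to maximize the immediate reward.

Let $w_h(y)$ be the optimal value of a landing state. Every landing state is one step from every other, so $w_h$ takes values in an interval of length one. For uniform $y$ put
\[
\rho_{h,k}=\max_j\big|\E[w_{h+3}(y)\mid y_k=j]-\E w_{h+3}(y)\big|\le1.
\]
The functions $\E[w_{h+3}\mid y_k]-\E w_{h+3}$ are projections of $w_{h+3}$ onto orthogonal subspaces. Hence
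\begin{equation}\label{eq:bessel}
\sum_k\rho_{h,k}^2\le n\,\mathrm{Var}(w_{h+3})\le n/4.
\end{equation}
Since $u+j$ is uniform, the shift does not change expected rewards. So in $P^{i,j}$ the optimal $Q$-value of index $k$ at the hub is
\[
q_h(k)+(1-\eta)V^*_{P^{i,j},h+3}(s_1)+\eta\zeta_h\one\{k=i\},\qquad|\zeta_h|\le\rho_{h,i},
\]
where $q_h$ does not depend on the model. Let $\mathrm{cost}_h(k)=\max_{k'}q_h(k')-q_h(k)$, and set
\[
x_{h,k}=\frac{\rho_{h,k}}{n\sqrt H}\,\one\big\{\rho_{h,k}\ge H^{-1/2},\ \mathrm{cost}_h(k)\le\eta\rho_{h,k}\big\}.
\]
By \eqref{eq:bessel}, $\sum_kx_{h,k}\le1/4$. The policy plays $k$ with probability $x_{h,k}$, and puts the remaining probability on a maximizer of $q_h$.

In $P^{i,j}$, the gap of index $k$ is at most
\[
\mathrm{cost}_h(k)+\eta\one\{k=i\}+\big(\eta\rho_{h,i}-\mathrm{cost}_h(i)\big)_+.
\]
We sum these three terms over the visits to the hub before the shift is seen. The first has mean at most $\eta/(4\sqrt H)$ per visit, by \eqref{eq:bessel}. The second is incurred at most once, because playing $i$ reveals the model. The third is at most $\eta H^{-1/2}+\eta n\sqrt H\,x_{h,i}$. The expected sum of $x_{h,i}$ over these visits is at most the probability of ever playing $i$, which is at most one. By \eqref{eq:gap}, the sub-optimality is at most $(n+3)\eta\sqrt H$. This holds for all $R$, $i$ and $j$.

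\subsection{Plug-in Learning Needs Many Samples}
Let a policy $\pi$ always play one action $a^\circ$, and let $w:\cS\to[0,1]$. For the reward $R_h(s,a)=1-w(s)\one\{a=a^\circ\}$, the optimal value is $H$ in every model with at least two actions. Hence in every such model $Q$,
\begin{equation}\label{eq:count}
\Delta_Q(\pi,R)=\E^\pi_Q\sum_{h=1}^Hw(s_h).
\end{equation}
Using both $w$ and $1-w$, we see that a $(1,\epsilon')$-plug-in model predicts the right side within $\epsilon'$.

Fix $i$ and take $a^\circ=(i,\mathrm{stay})$. Let $v_Q(j)$ be the expected number of steps that $\pi$ spends in $\{y:y_i=j\}$ in the model $Q$. In $P^{i,j}$ this number is zero for every $j'\ne j$. For $j$ itself it equals a value $v$ satisfying
\[
v\ge\sum_{r=1}^{\lfloor H/6\rfloor}\eta(1-\eta)^{r-1}(H-3r)\ge\frac H{12}\cdot\frac{5\eta}6\cdot\frac H2>\frac{\eta H^2}{29}.
\]
Let $\epsilon'=\eta H^2/60<v/2$, and let $\hat P$ be any model. By \eqref{eq:count}, it is a $(1,\epsilon')$-plug-in model for $P^{i,j}$ for at most one $j$.

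Now let $\eta=1/H$. If $\hat P$ is a $(2,\epsilon')$-plug-in model for $P^{i,j}$, then \eqref{eq:count} gives $v_{\hat P}(j)\ge v/4>H/116$. Since $\sum_jv_{\hat P}(j)\le H$, this holds for at most $116$ values of $j$. In both cases, $\hat P$ is valid for at most a tenth of the values of $j$.

Consider an algorithm that uses $K$ episodes, and draw $(i,j)$ uniformly. Its runs in $M$ and in $P^{i,j}$ can be coupled to agree unless it plays index $i$ at the hub. In $M$ it plays at most $KH$ indices, and its run is independent of $(i,j)$. So its success probability is at most $KH/N+1/10$. Success with probability $1/2$ requires $K\ge N/(3H)$. \qed

\section{Auxiliary Lemmas}

The facts in the first lemma are standard. The Hellinger chain rule goes back to \citet{jayram2009}, and we include a proof for completeness.

\begin{lemma}\label{lem:div}
\leavevmode
\begin{enumerate}
\item[(a)] For two laws $p,q$ of a pair $(X,Y)$, we have $\E_p\TV(p(\cdot|X),q(\cdot|X))\le2\TV(p,q)$ and $\E_p\Hel(p(\cdot|X),q(\cdot|X))\le4\Hel(p,q)$.
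\item[(b)] With the kernels evaluated at $(s_h,a_h)$,
\[
\TV(\PP^\pi_P,\PP^\pi_Q)\le\E^\pi_P\sum_h\TV(P_h,Q_h),\qquad \Hel(\PP^\pi_P,\PP^\pi_Q)\le10\,\E^\pi_P\sum_h\Hel(P_h,Q_h).
\]
\item[(c)] If $0\le X\le H$ and $t>0$, then $\E_pX\le(1+t)\E_qX+(1+1/t)H\,\Hel(p,q)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $r$ have the $X$-marginal of $p$ and the conditional law of $q$. The left sides are the divergences between $p$ and $r$. By data processing, $r$ is no farther from $q$ than $p$ is. Now apply the triangle inequality.

(b) The first bound follows by coupling the transitions one at a time. For the second, take expectations under $\PP^\pi_P$ and let $S=\E\sum_h\Hel(P_h,Q_h)$. Let $L_h$ be the square root of the likelihood ratio of $Q$ to $P$ after $h$ transitions. Given the history up to $a_h$, it has mean $L_{h-1}(1-\frac12\Hel(P_h,Q_h))$.

Let $\tau$ be the first $h$ with $L_h\ge2$, or $H$ if there is none. Then $\E L_\tau\ge1-S$ and $\E L_\tau^2\le1$, so $\E(L_\tau-1)^2\le2S$. Since $x\le2(x-1)^2$ for $x\ge2$, we get $\E L_H\ge\E[L_\tau\one\{L_\tau<2\}]\ge1-5S$. The squared Hellinger distance equals $2(1-\E L_H)$.

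(c) Minkowski's inequality gives $\sqrt{\E_pX}\le\sqrt{\E_qX}+\sqrt{H\,\Hel(p,q)}$. Square both sides.
\end{proof}

The last lemma extends the elliptical potential argument beyond quadratic forms.

\begin{lemma}\label{lem:potential}
Let $f_1,\dots,f_n$ be even convex functions on $\mathbb R^d$ with $0\le f_k(x)\le L\|x\|_2$ and $f_k(x+u)+f_k(x-u)\le2f_k(x)+2f_k(u)$. Let $b\ge1$. Suppose that $\|u_k\|_2\le1$, $f_k(u_k)\le b$ and $\sum_{j<k}f_j(u_k)\le b$ for every $k$. Then $\sum_{k=1}^nf_k(u_k)=O(db\log(2+nL))$.
\end{lemma}
\begin{proof}
Let $\Gamma_k(x)=\|x\|_2^2+\frac1b\sum_{j<k}f_j(x)$, let $z_k=\int e^{-\Gamma_k}$, and let $\mu=e^{-\Gamma_k}/z_k$. The function $\Gamma_k$ satisfies the same two-point inequality as $f_k$, and $\Gamma_k(u_k)\le2$. Hence $\sqrt{\mu(x+u_k)\mu(x-u_k)}\ge e^{-2}\mu(x)$.

Let $A=\{x:f_k(x)\ge f_k(u_k)\}$. Since $f_k$ is even and convex, for every $x$ at least one of $x\pm u_k$ lies in $A$. Integrating and applying Cauchy--Schwarz gives $e^{-2}\le2\sqrt{\mu(A)}$. Therefore
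\[
z_{k+1}/z_k\le1-\mu(A)\big(1-e^{-f_k(u_k)/b}\big)\le\exp\big(-f_k(u_k)/(8e^4b)\big).
\]
On the other hand, $\Gamma_{n+1}(x)\le1+(1+n^2L^2)\|x\|_2^2$, so $z_{n+1}/z_1\ge e^{-1}(1+n^2L^2)^{-d/2}$. Taking logarithms finishes the proof.
\end{proof}

\end{document}
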